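# A Sharp Smoothness Threshold for Generic Solvability in Optimal Control of a Class of Heterogeneous Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper studies existence of optimal controls for a continuum of ordinary differential equations, indexed by a scalar parameter and coupled through finitely many integrals of the state. The dynamics is affine and the cost is strongly convex in the control, the terms containing the control do not contain the aggregated state, and the control set is a convex polytope other than a point. For a single equation these assumptions guarantee existence. For the continuum, the answer depends on the smoothness class in which the data vary. For generic $C^k$ data with $2\le k\le5$ there is a unique optimal control, and the global minimizers of the Euler discretization converge to it in $L_2$. For every $k\ge6$, including $k=\infty$, there is a nonempty open set of data for which no optimal control exists and the discrete minimizers have no convergent subsequence. The threshold is the same in all dimensions of the states and the control, and it is caused by the control constraints.

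**Keywords:** optimal control, heterogeneous systems, mean field control, existence, generic well-posedness, discretization

## 1 Introduction

Heterogeneous control systems [10] describe a continuum of agents who differ in a trait $p$ and interact through aggregated quantities. We consider systems of the form

$$\dot x(t,p)=f(t,p,x(t,p),y(t))+B(t,p,x(t,p))\,u(t,p),\qquad x(0,p)=x_0(p),\tag{1}$$

$$y(t)=\int_P g(t,p,x(t,p))\,dp.\tag{2}$$

Here $t\in[0,T]$, $P$ is a compact interval of length one, $x\in\mathbf R^n$, $y\in\mathbf R^m$ and $u\in\mathbf R^r$. The problem is to minimize

$$J(u)=\int_P l(p,x(T,p))\,dp+\int_0^T\!\!\int_P\big[L(t,p,x,y)+R(t,p,x,u)\big]\,dp\,dt\tag{3}$$

over the measurable controls satisfying

$$u(t,p)\in U.\tag{4}$$

The set $U$ is a convex polytope and $R$ is strongly convex in $u$. No convexity in $x$ or $y$ is assumed.

Veliov [11] obtained error estimates for the Euler discretization of such problems, and of more general ones. They apply when the computed solution is close to a metrically regular solution of the optimality system. Existence of a solution and identification of the limits of discrete solutions are left aside there, as issues similar to those for ordinary differential equations. There is, however, an additional difficulty. Convexity in $u$ suppresses oscillations of minimizing sequences in $t$, but not in $p$. Attaining the infimum may require agents with the same trait to follow different trajectories. An example of non-existence in a related multi-agent problem is given in [4, Section 8.3].

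Such splitting requires an exact tie between two strategies for a set of traits of positive measure. One therefore expects a small perturbation of the data to remove it, as in Harsanyi's purification of mixed equilibria [6]. The known results support this expectation for perturbations that are rough in $p$. Variational principles such as Stegall's [9] provide linear perturbations that are small in $L_2$. The closest result that we know is due to Bressan and Nguyen [2]. For mean field games with unconstrained controls, they prove existence of non-randomized solutions for a generic terminal cost in $C^3$ and a generic initial state in $L_\infty(P)$. These results do not settle what happens when the perturbations, like the models, depend smoothly on $p$.

This paper answers that question for problem (1)–(4). For all $n,m,r\ge1$ and every polytope $U$ other than a point, we prove the following under the standing assumptions of Section 3.

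* If $2\le k\le5$, then for generic $C^k$ data the optimal control exists, is unique, and is the $L_2$-limit of every minimizing sequence (Theorem 2).
* If $6\le k\le\infty$, then there is a nonempty open set of $C^k$ data for which no optimal control exists (Theorem 3). All the data $f,B,g,L,R,l,x_0$ may be perturbed.

The number six has the following origin. When the control of an agent leaves a constraint, the second time derivative of that agent's state jumps. If the junction time moves with $p$, then the fraction of agents using this strategy appears in the third derivative of $y$. By duality, it appears in the sixth derivative of the cost of the strategy with respect to $p$. A perturbation that is small in $C^6$ can thus be offset by a small change of the fraction, and the tie survives. The positive result shows that no mechanism can do the same with fewer derivatives. It needs no assumption on the number or the transversality of the junctions.

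Section 2 gives the basic example, and Section 3 contains the assumptions and the relaxed problem. Sections 4 and 5 prove the positive and the negative result. Section 6 treats the discretization and some extensions, and Section 7 discusses what remains open.

## 2 An example without an optimal control

Let $n=m=r=1$, $T=3$, $P=[1,2]$, $U=[0,6]$, and

$$\dot x=u,\qquad x(0,p)=0,\qquad y(t)=\int_Px(t,p)\,dp,\qquad R=\tfrac12u^2-(t-p)u .$$

The controls

$$u_a(t,p)=\max\{0,t-p\},\qquad u_b(t,p)=t-p+3$$

minimize $R$ and $R-3u$ over $U$, respectively. Their trajectories are $x_a=\frac12u_a^2$ and $x_b=\frac12t^2+(3-p)t$, so that $x_a(3,p)\le2$ and $x_b(3,p)\ge7.5$. The corresponding minimal values of $\int_0^3R\,dt$ and $\int_0^3(R-3u)\,dt$ are

$$c_a(p)=-\tfrac16(3-p)^3,\qquad c_b(p)=-\tfrac12\int_0^3(t-p+3)^2\,dt .$$

Take a smooth $\chi:\mathbf R\to[0,1]$ that equals $1$ for $x\le3$ and $0$ for $x\ge6$, and put

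$$l(p,x)=-\chi(x)\,c_a(p)-(1-\chi(x))\,(c_b(p)+3x).$$

Throughout the paper, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(0,T)$. Let $\bar c(p,v)=l(p,x(3))+\int_0^3R\,dt$ be the cost of an agent who uses the control $v$. With $\chi=\chi(x(3))$, strong convexity gives

$$\bar c(p,v)=\chi\Big[\int_0^3\!R\,dt-c_a\Big]+(1-\chi)\Big[\int_0^3\!(R-3v)\,dt-c_b\Big]\ \ge\ \tfrac12\min\big\{\|v-u_a\|^2,\|v-u_b\|^2\big\}.\tag{5}$$

Moreover, $\bar c=0$ at $u_a$ and at $u_b$.

Let $\bar\lambda:\mathbf R\to[0,\frac12]$ be smooth, supported in $(1,2)$, and equal to $\frac12$ on $[\frac54,\frac74]$. Define

$$\bar y(t)=\int_P\big[\bar\lambda(p)x_a(t,p)+(1-\bar\lambda(p))x_b(t,p)\big]\,dp,\qquad L=\tfrac12(y-\bar y(t))^2 .$$

Since $\bar y'''=\bar\lambda$, all the data are of class $C^\infty$.

We have $J(u)=\int_P\bar c(p,u(\cdot,p))\,dp+\frac12\|y-\bar y\|^2\ge0$. Rapid alternation in $p$ between $u_a$ and $u_b$ shows that the infimum is zero. A control with $J(u)=0$ would equal $u_a$ for $p$ in some set, and $u_b$ on its complement. The indicator function of that set would be $y'''=\bar y'''=\bar\lambda$, which is impossible.

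The tie between $u_a$ and $u_b$ was built into this example. In Section 5 we show that, after any small $C^6$ perturbation, the aggregated state restores the tie on a whole interval of traits.

## 3 Preliminary material

Put $D=[0,T]\times P$.

**Standing assumptions.** The set $U\subset\mathbf R^r$ is a compact convex polytope with more than one point. Two constants $\bar C,\gamma>0$ are fixed. The data $(f,B,g,L,R,l,x_0)$ are defined for $(t,p)\in D$ and all $x,y,u$. They are at least of class $C^2$ and satisfy

$$|f|\le\bar C(1+|x|+|y|),\qquad |B|+|g|\le\bar C(1+|x|),\qquad R_{uu}\ge\gamma\,\mathrm{Id}.$$

For $k\in\{2,3,\dots,\infty\}$, let $\mathcal D^k$ be the set of such data of class $C^k$. Its topology is that of uniform convergence on compact sets of all derivatives of order at most $k$. It is a closed subset of a Fréchet space, hence a Baire space. A property is *generic* if it holds on a dense $G_\delta$ set.

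The set $\mathcal D^\infty$ is dense in each $\mathcal D^k$. To see this, dilate $D$ slightly, mollify, and multiply $f,B,g$ by a factor slightly smaller than one.

By Gronwall's inequality, all trajectories are bounded, uniformly for data in a bounded subset of $\mathcal D^k$. The constants denoted by $C$ below are uniform in the same sense.

**Definition 1** Problem (1)–(4) is *well-posed* if it has an optimal control to which every minimizing sequence converges in $L_2(D)$.

We use the usual relaxation by measures on strategies (cf. [4]). Let $\mathcal V$ be the set of $v\in L_2(0,T)$ with values in $U$. It is compact and metrizable in the weak topology. A *relaxed control* is a probability measure $\mu$ on $P\times\mathcal V$ whose first marginal is the Lebesgue measure. Its conditional measures are denoted by $\mu_p$. The relaxed controls form a convex set $\mathcal M$, compact for the narrow convergence. A control $u$ is identified with the *pure* relaxed control $\mu_p=\delta_{u(\cdot,p)}$.

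For $\alpha=(p,v)$ and a continuous function $y$, let $x^y(\cdot\,;\alpha)$ solve (1) with the control $v$. Put $c(\alpha;y)=l+\int_0^T(L+R)\,dt$, evaluated along this solution. For $\mu\in\mathcal M$, the Volterra equation

$$y(t)=\int g(t,p,x^y(t;\alpha))\,d\mu(\alpha)\tag{6}$$

has a unique solution $y_\mu$. We write $x_\mu=x^{y_\mu}$ and $J(\mu)=\int c(\alpha;y_\mu)\,d\mu$.

**Proposition 1** *The functions $y_\mu$ and $x_\mu$ depend continuously on $\mu$ in the uniform norm, and $J$ is lower semicontinuous on $\mathcal M$. If the data converge in $\mathcal D^2$, then $y_\mu$, $x_\mu$ and $J(\mu)$ converge uniformly in $\mu$. Moreover, $\inf_uJ(u)=\min_{\mathcal M}J$.*

**Proof.** Since (1) is affine in the control, $x^y(\cdot\,;\alpha)$ is continuous in $(y,\alpha)$. Since $R$ is convex in $u$, the cost $c(\cdot\,;y)$ is lower semicontinuous. It is also Lipschitz in $y$, uniformly in $\alpha$. If $\mu_\nu\to\mu$, the functions $y_{\mu_\nu}$ are bounded and equi-Lipschitz, and each of their limits solves (6). This proves the first assertion. The second follows from Gronwall's inequality.

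With the norm topology, $\mathcal V$ is a Polish space with the same Borel sets, and $c(\cdot\,;y)$ is bounded and continuous. Every Young measure from a nonatomic probability space to a Polish space is a narrow limit of pure ones [3, Chapter 2]. This gives the last assertion. Q.E.D.

Define the Hamiltonian $H=\xi(f+Bu)+L+R+\eta g$, where $\xi$ and $\eta$ are row vectors. For $\mu\in\mathcal M$, the adjoint system is

$$-\dot\xi(t;\alpha)=H_x,\qquad \xi(T;\alpha)=l_x(p,x_\mu(T;\alpha)),\tag{7}$$

$$\eta(t)=\int w(t;\alpha)\,d\mu(\alpha),\qquad w:=\xi f_y+L_y .\tag{8}$$

The derivatives are evaluated along $x_\mu(\cdot\,;\alpha)$, $y_\mu$ and $v$. This linear Volterra system has a unique bounded solution. Put

$$I(\alpha)=c(\alpha;y_\mu)+\int_0^T\eta(t)\,g(t,p,x_\mu(t;\alpha))\,dt,\qquad Z(t;\alpha)=\big(g(t,p,x_\mu(t;\alpha)),\,w(t;\alpha)\big)\in\mathbf R^{2m}.$$

**Proposition 2** *Let $\mu,\mu'\in\mathcal M$, let $I$ and $Z$ correspond to $\mu$, and put $q=\|\int Z\,d(\mu'-\mu)\|$. Then*

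$$\|y_{\mu'}-y_\mu\|+\sup|x_{\mu'}-x_\mu|\le Cq,\tag{9}$$

$$\Big|J(\mu')-J(\mu)-\int I\,d(\mu'-\mu)\Big|\le Cq^2.\tag{10}$$

**Proof.** Let $\delta y=y_{\mu'}-y_\mu$. We have $|x_{\mu'}-x_\mu|(t;\alpha)\le C\int_0^t|\delta y|$. Hence, by (6),

$$|\delta y(t)|\le\Big|\int Z(t;\cdot)\,d(\mu'-\mu)\Big|+C\int_0^t|\delta y| ,$$

and (9) follows.

Define $I'$ as $I$, with the same $\eta$, but with $y_{\mu'},x_{\mu'}$ in place of $y_\mu,x_\mu$. Taylor's formula and integration by parts with (7) give $I'=I+\langle w,\delta y\rangle+O(\|\delta y\|^2)$. By (6),

$$J(\mu')=\int I'\,d\mu'-\langle\eta,y_{\mu'}\rangle,\qquad J(\mu)=\int I\,d\mu-\langle\eta,y_\mu\rangle .$$

Subtracting and using (8), we get

$$J(\mu')-J(\mu)=\int I\,d(\mu'-\mu)+\Big\langle\int w\,d(\mu'-\mu),\,\delta y\Big\rangle+O(\|\delta y\|^2),$$

which implies (10). Q.E.D.

**Definition 2** A pair $(p,v)$ is a *best reply* to $\mu$ if $v$ minimizes $I(p,\cdot)$ on $\mathcal V$. The relaxed control $\mu$ is an *equilibrium* if it is concentrated on the best replies to itself.

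Every optimal $\mu$ is an equilibrium. Indeed, (10) applied along segments gives $\int I\,d\mu\le\int I\,d\mu'$ for all $\mu'\in\mathcal M$, and we may take for $\mu'$ a measurable selection of best replies.

By Pontryagin's principle for ordinary differential equations, a best reply satisfies

$$v(t)=\Gamma(t,p,x(t),\xi(t)),\qquad \Gamma(t,p,x,\xi):=\operatorname*{argmin}_{u\in U}\,(\xi Bu+R).\tag{11}$$

The function $\Gamma$ is locally Lipschitz because $R$ is strongly convex.

We measure splitting by the terminal state. Put

$$X_\mu(\alpha)=x_\mu(T;\alpha),\qquad \hat X_\mu(p)=\int X_\mu\,d\mu_p,\qquad \operatorname{var}\mu=\int|X_\mu-\hat X_\mu|^2\,d\mu .$$

Let $\mathcal G$ be the set of data for which all optimal $\mu\in\mathcal M$ have $\operatorname{var}\mu=0$ and the same function $\hat X_\mu$.

**Proposition 3** *The set $\mathcal G$ is a $G_\delta$ subset of $\mathcal D^2$. For data in $\mathcal G$ the problem is well-posed.*

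**Proof.** Let the data converge, and let corresponding optimal measures $\mu_\nu$ converge to $\mu$. By Proposition 1, $\mu$ is optimal for the limit data, $\int|X_{\mu_\nu}|^2d\mu_\nu\to\int|X_\mu|^2d\mu$, and $\hat X_{\mu_\nu}\to\hat X_\mu$ weakly in $L_2(P)$. Hence $\operatorname{var}\mu\ge\limsup\operatorname{var}\mu_\nu$. Consequently, for each integer $j\ge1$, the data having optimal measures $\mu,\mu'$ with

$$\operatorname{var}\mu+\max_{p',p''\in P}\Big|\int_{p'}^{p''}(\hat X_\mu-\hat X_{\mu'})\,dp\Big|\ge\frac1j$$

form a closed set. The union of these sets is the complement of $\mathcal G$.

Now let the data be in $\mathcal G$. For given $\mu$, equations (1), (7), (11) form a Lipschitz system for $(x,\xi)$, so a best reply is determined by $p$ and $x(T)$. Thus all optimal measures are pure.

For a pure measure, (2) and (8) express $y(t)$ and $\eta(t)$ as Lipschitz functions of $(x,\xi)(t,\cdot)\in L_\infty(P)$. Two optimal controls therefore give solutions of the same Lipschitz equation in $L_\infty(P)$, with the same value at $T$. Hence there is only one optimal measure, and it is a control $u^*$.

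Every minimizing sequence $u_\nu$ converges to $u^*$ in $\mathcal M$. Since the limit is pure, the maps $p\mapsto u_\nu(\cdot,p)\in\mathcal V$ converge in measure. So do the states, and $u_\nu\to u^*$ weakly in $L_2(D)$. Strong convexity now gives $J(u_\nu)-J(u^*)\ge\frac\gamma2\|u_\nu-u^*\|^2_{L_2(D)}-o(1)$. Q.E.D.

## 4 Well-posedness below the threshold

### 4.1 Regularity in time

Bounded variation of the derivative of the control is a standard hypothesis in error analysis (see [5]). For a polytope it holds automatically. We derive it from a one-dimensional form of the mixing lemma for differences of convex functions [12].

**Lemma 1** *Let $v_1,\dots,v_\kappa$ be scalar functions with norms at most $M$ in $W^{2,\infty}(0,T)$. Let $v$ be continuous, with $v(t)\in\{v_1(t),\dots,v_\kappa(t)\}$ for all $t$. Then $\dot v$ has total variation at most $C(\kappa,T)M$.*

**Proof.** Take a uniform mesh $t_k$ with step $h$, and put $E_k=[t_{k-1},t_{k+1}]$. If $v_{ij}:=v_i-v_j$ has a zero in $E_k$, choose one and call it $s_{ijk}$. Then $|v_{ij}|\le2h|\dot v_{ij}(s_{ijk})|+CMh^2$ on $E_k$.

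The closed sets $\{v=v_i\}\cap E_k$ cover a connected set. Hence any two nonempty ones are joined by a chain in which consecutive sets intersect. Comparing $v$ with a single $v_i$ along such chains, we obtain

$$|v(t_{k+1})-2v(t_k)+v(t_{k-1})|\le CMh^2+Ch\sum_{i<j}|\dot v_{ij}(s_{ijk})|,$$

where pairs without a zero are omitted.

If $s<s'$ are zeros of $v_{ij}$, Rolle's theorem gives $|\dot v_{ij}(s)|\le2M(s'-s)$. Each point lies in at most three intervals $E_k$, so $\sum_k|\dot v_{ij}(s_{ijk})|\le6M(T+1)$. The absolute second differences thus sum to at most $CMh$. This means that the derivative of the piecewise linear interpolant of $v$ has variation at most $CM$. It remains to let $h\to0$. Q.E.D.

Let $\mathcal S_K$ be the space of $\mathbf R^{2m}$-valued functions that are polynomials of degree at most two on each of $K$ equal subintervals of $[0,T]$. Its dimension is $6mK$.

**Lemma 2** *Let the data belong to a bounded subset of $\mathcal D^4$, and let $\mu$ be an equilibrium. Then $y_\mu$ and $\eta$ are uniformly bounded in $W^{2,\infty}$, and every best reply $\alpha$ satisfies*

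$$\operatorname{dist}_{L_2}(Z(\cdot\,;\alpha),\mathcal S_K)\le CK^{-5/2}.\tag{12}$$

**Proof.** All bounds below are uniform over the best replies, so they are preserved by integration with respect to $\mu$. The functions $x$ and $\xi$ are Lipschitz. By (6), (8) and (11), so are $y_\mu$, $\eta$ and $v$. Then (1) and (7) give $x,\xi\in W^{2,\infty}$, and hence $y_\mu,\eta\in W^{2,\infty}$.

For a face $F$ of $U$, let $\Gamma_F$ minimize $\xi Bu+R$ on the affine hull of $F$. This is a $C^3$ function of $(t,p,x,\xi)$. If $v(t)$ lies in the relative interior of $F$, then $v(t)=\Gamma_F(t,p,x(t),\xi(t))$. By Lemma 1, applied to each component, $\dot v$ has bounded variation.

By (1) and (7), $\ddot x$ and $\ddot\xi$ have bounded variation. The same then holds, in turn, for the second derivatives of $g(t,p,x(t))$, of $y_\mu$ and of $w$.

Let $h=T/K$, and let $V_i$ be the variation of $\ddot Z$ on the $i$-th open subinterval. There $Z$ differs from a quadratic polynomial by at most $h^2V_i$. The squared distance in (12) is therefore at most $h^5\sum V_i^2\le h^5(\sum V_i)^2$. Q.E.D.

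### 4.2 Perturbation of the terminal cost

We use random perturbations, in the spirit of prevalence [7]. Fix a smooth $\psi:\mathbf R\to[0,1]$ that is positive on $(0,1)$ and zero elsewhere. Divide $P$ into $N$ equal intervals $P_1,\dots,P_N$, and let $\psi_{Ni}$ be $\psi$ composed with the increasing affine map of $P_i$ onto $[0,1]$. Put

$$\varphi(p)=\sum_{N=2,4,8,\dots}\ \sum_{i=1}^N\beta_{Ni}\,\psi_{Ni}(p),\tag{13}$$

where the row vectors $\beta_{Ni}$ are independent and uniformly distributed in $[-\varepsilon N^{-s},\varepsilon N^{-s}]^n$. For every integer $k<s$, all realizations satisfy $\|\varphi\|_{C^k}\le C\varepsilon$.

**Theorem 1** *Let the data belong to $\mathcal D^4$, and let $4<s<6$ and $\varepsilon>0$. Replace $l(p,x)$ by $l(p,x)+\varphi(p)x$. Then, with probability one, the new data belong to $\mathcal G$, and the problem is well-posed.*

**Proof.** The minimal value $V$ is a concave function of the coefficients in (13). We show that splitting forces the Laplacian of $V$ in the coefficients of level $N$ to be of order at least $N^6$ in absolute value, whereas its mean is of order at most $N^s$.

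*Step 1. Redistribution among best replies.* Fix $\delta>0$ and one coordinate of $\mathbf R^n$. Until Step 4, $X$ and $\hat X$ denote this coordinate of $X_\mu$ and $\hat X_\mu$. Let $\beta\in\mathbf R^N$ collect this coordinate of $\beta_{N1},\dots,\beta_{NN}$, and freeze all other coefficients. The constants below may depend on $\delta$, $s$ and $\varepsilon$, but not on $N$ or on the coefficients.

Suppose that, at a given $\beta$, some optimal $\mu$ satisfies $\int(X-\hat X)^2d\mu\ge\delta$. Define

$$\sigma_i=\mathbf 1_{P_i}(p)\,(X-\hat X)\,\mu,\qquad Z_i=\int Z\,d\sigma_i,\qquad d_i=\int\psi_{Ni}X\,d\sigma_i=\int\psi_{Ni}(X-\hat X)^2\,d\mu .$$

The signed measure $\sigma_i$ has zero first marginal and total variation at most $C/N$. Since $I$ coincides $\mu$-almost everywhere with a function of $p$, we have $\int I\,d\sigma_i=0$.

The measure of the set where $\sum_i\psi_{Ni}<\vartheta$ does not depend on $N$ and tends to zero with $\vartheta$. As $X$ is bounded, there is $\delta_1>0$, independent of $N$, such that

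$$0\le d_i\le C/N,\qquad \sum_id_i\ge2\delta_1 .\tag{14}$$

*Step 2. Redistributions with a small aggregated effect.* Let $\Pi$ be the matrix of the orthogonal projection of $\mathbf R^N$ onto the subspace $\{c:\ \sum_jc_jZ_j\perp\mathcal S_K\}$. Then $0\le\Pi_{ii}\le1$ and $\sum_i(1-\Pi_{ii})\le6mK$.

Let $Z_j^\perp$ be the component of $Z_j$ orthogonal to $\mathcal S_K$. By (12), $\|Z_j^\perp\|\le CN^{-1}K^{-5/2}$. Therefore

$$\sum_i\Big\|\sum_j\Pi_{ji}Z_j\Big\|^2=\sum_i\Big\|\sum_j\Pi_{ji}Z_j^\perp\Big\|^2\le\sum_j\|Z_j^\perp\|^2\le CN^{-1}K^{-5}.$$

Take $K$ to be the integer part of a sufficiently small fixed multiple of $N$. Define $q_i>0$ by $q_i^2=\|\sum_j\Pi_{ji}Z_j\|^2+N^{-7}$. In view of (14), for large $N$ we have

$$\sum_i\Pi_{ii}d_i\ge\delta_1,\qquad \sum_iq_i^2\le CN^{-6}.\tag{15}$$

*Step 3. Curvature of the value.* For small $|\omega|$, the measure $\mu'=\mu+\omega\sum_j\Pi_{ji}\sigma_j$ belongs to $\mathcal M$. By Proposition 2, its cost at $\beta$ is at most $V(\beta)+C\omega^2q_i^2$, and $|X_{\mu'}-X_\mu|\le C|\omega|q_i$. Using $\mu'$ as a competitor at $\beta+\vartheta e_i$, we obtain

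$$V(\beta+\vartheta e_i)\le V(\beta)+\vartheta\int\psi_{Ni}X\,d\mu+\vartheta\omega\,\Pi_{ii}d_i+C_1(\omega^2q_i^2+\vartheta^2).$$

For small $|\vartheta|$ we may choose $\omega=-\vartheta\,\Pi_{ii}d_i/(2C_1q_i^2)$. Adding the inequalities for $\vartheta$ and $-\vartheta$ gives

$$A_i(\beta):=\liminf_{\vartheta\to0}\frac{2V(\beta)-V(\beta+\vartheta e_i)-V(\beta-\vartheta e_i)}{\vartheta^2}\ \ge\ \frac{(\Pi_{ii}d_i)^2}{2C_1q_i^2}-2C_1 .$$

By (15) and the Cauchy–Schwarz inequality, there is $c_0>0$ such that, for large $N$,

$$\sum_iA_i(\beta)\ge c_0N^6.\tag{16}$$

On the other hand, $V$ is concave, so $A_i\ge0$ at every $\beta$. On each line parallel to $e_i$, the function $V$ is Lipschitz with constant $C/N$, and $A_i=-\partial_i^2V$ almost everywhere. The integral of $A_i$ over the line is thus at most $2C/N$. Hence the mean of $\sum_iA_i$ over the cube $[-\varepsilon N^{-s},\varepsilon N^{-s}]^N$ is at most $CN^s$. By Markov's inequality, (16) has probability at most $CN^{s-6}$.

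Now integrate over the frozen coefficients. The event that some optimal $\mu$ satisfies $\int(X-\hat X)^2d\mu\ge\delta$ is closed, as in Proposition 3, and it does not depend on $N$. Since $s<6$, its probability is zero. The number $\delta$ and the coordinate were arbitrary, so almost surely all optimal measures have $\operatorname{var}\mu=0$.

*Step 4. Uniqueness of the mean.* Here we use the classical concavity argument (cf. [8]). Almost surely, $V$ has a partial derivative with respect to each scalar coefficient. For every optimal $\mu$, the components of $\int_P\psi_{Ni}\hat X_\mu\,dp$ are supergradients with respect to those of $\beta_{Ni}$. Hence they do not depend on $\mu$. The difference of two functions $\hat X_\mu$ is then orthogonal to all $\psi_{Ni}$, so it vanishes at its Lebesgue points. Q.E.D.

**Theorem 2** *For $k=2,3,4,5$, problem (1)–(4) is well-posed for generic data in $\mathcal D^k$.*

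**Proof.** By Proposition 3, $\mathcal G\cap\mathcal D^k$ is a $G_\delta$ subset of $\mathcal D^k$. It is dense by Theorem 1, applied to data in $\mathcal D^\infty$ with $s=11/2$ and small $\varepsilon$. Q.E.D.

## 5 Persistent non-existence

### 5.1 The reference problem

We first transfer the example of Section 2 to arbitrary dimensions and an arbitrary polytope. After affine changes of $t$, $p$ and $u$, we may assume that $T=3$, $P=[1,2]$, and that $U_0=[0,6]e_1$ is an edge of $U$. There is a linear function $\zeta$ with $\zeta=0$ on $U_0$ and $\zeta\ge\operatorname{dist}(\cdot,U_0)$ on $U$. Indeed, $U_0$ is an exposed face, and by convexity it suffices to ensure the inequality at the vertices.

The *reference data* are

$$f=0,\quad Bu=u_1e_1,\quad g=x_1e_1,\quad x_0=0,\quad L=\tfrac12|y-\bar y(t)e_1|^2,\quad R=\tfrac12|u|^2-(t-p)u_1+\Lambda\zeta(u),$$

together with the terminal cost $l(p,x_1)$ of Section 2.

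We choose $\Lambda$ larger than the Lipschitz constant on $U$ of the remaining terms of $\xi Bu+R$, for all $(t,p)\in D$ and $|\xi|\le4$. Then $\Gamma\in U_0$ whenever $|\xi|\le4$. This remains true for nearby data and bounded $x$. In particular, (5) holds with $u_ae_1$ and $u_be_1$.

Rescaling $x$ and $y$ makes the dynamics and $g$ as small as desired, and rescaling the cost makes $R_{uu}$ as large as desired. In the original variables we therefore obtain an element of $\mathcal D^\infty$ for the given $\bar C$ and $\gamma$. We continue in the normalized variables.

**Theorem 3** *The reference data have a neighborhood $\mathcal O$ in $\mathcal D^6$ with the following property. For data in $\mathcal O$, every equilibrium, and in particular every optimal relaxed control, has the form*

$$\mu_p=\lambda(p)\,\delta_{v_a(\cdot,p)}+(1-\lambda(p))\,\delta_{v_b(\cdot,p)},$$

*where $v_a$ and $v_b$ lead to different terminal states, and $\frac13\le\lambda\le\frac23$ almost everywhere on $[\frac{11}8,\frac{13}8]$.*

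*Consequently, for each $6\le k\le\infty$, problem (1)–(4) has no optimal control for all data in a nonempty open subset of $\mathcal D^k$.*

For $s>6$ and small $\varepsilon$, all perturbations (13) of the reference data stay in $\mathcal O$. Thus the exponent six in Theorem 1 cannot be increased either.

### 5.2 A differential inequality

The tie will be forced by the following lemma. It is a compact support property of the kind established by Bernis [1] for higher order equations.

**Lemma 3** *There is $\varepsilon_0>0$ such that, if $\Delta\in W^{6,\infty}(-\frac14,\frac14)$ satisfies*

$$|\Delta|\le\varepsilon_0,\qquad|\Delta^{(6)}|\le1,\qquad\Delta\,\Delta^{(6)}\ge\tfrac14|\Delta|\quad\text{a.e.},$$

*then $\Delta=0$ on $[-\frac18,\frac18]$.*

**Proof.** Put $W=\Delta^{(5)}\Delta-\Delta^{(4)}\Delta'+\Delta'''\Delta''$. Then $W'=\Delta\Delta^{(6)}+(\Delta''')^2\ge\frac14|\Delta|$.

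On an interval $E$ of length $\ell$, Taylor's formula and equivalence of norms on polynomials of degree five give

$$\ell^i\sup_E|\Delta^{(i)}|\le C\Big(\ell^{-1}\int_E|\Delta|+\ell^6\Big),\qquad i=0,\dots,5 .$$

Let $e(s)=\int_{-s}^s|\Delta|$. Apply these bounds on $[s-\ell,s]$ and $[-s,-s+\ell]$. With an absolute constant $C\ge1$, we get

$$e(s-\ell)\le4\big[W(s-\ell)-W(-s+\ell)\big]\le C\ell^{-7}\big[e(s)-e(s-\ell)\big]^2+C\ell^7 .$$

If $e(s)>0$, choose $\ell^7=e(s)/(4C)$. Then either $e(s-\ell)\le e(s)/2$ or $e(s)-e(s-\ell)\ge e(s)/(4C)$. In both cases $e(s-\ell)\le(1-\frac1{4C})\,e(s)$.

Iterate, starting from $s=\frac14$. The values of $e$ decrease geometrically, and the lengths $\ell$ sum to at most $C'e(\frac14)^{1/7}$. For small $\varepsilon_0$ this sum is at most $\frac18$, so $e(\frac18)=0$. Q.E.D.

### 5.3 Proof of Theorem 3

Take any sequence of data converging in $\mathcal D^6$ to the reference data, and any corresponding equilibria $\mu$. It suffices to prove the assertion for all sufficiently large indices. The index is suppressed, and $y=y_\mu$.

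We write $o_j(1)$ for a function that tends to zero in $W^{j,\infty}$ on bounded parts of its domain, and $o(1)=o_0(1)$. This property is preserved by multiplication with, or substitution of, functions bounded in $W^{j,\infty}$.

*Step 1. Location of the best replies.* Let $\bar x(t;\alpha)=\int_0^tv_1$. From (1) and (6)–(8), ignoring transposition,

$$y=e_1\!\int\bar x\,d\mu+o(1),\qquad\eta=y-\bar ye_1+o(1),\qquad I=\bar c+\langle\eta_1,\bar x\rangle+\tfrac12\|y-\bar ye_1\|^2+o(1).$$

Let $\bar\mu$ mix $u_ae_1$ and $u_be_1$ with the weights $\bar\lambda$ and $1-\bar\lambda$. We have $\int I\,d\mu\le\int I\,d\bar\mu$, $\bar c\ge0$ and $\int\bar c\,d\bar\mu=0$. Hence $\|y_1-\bar y\|^2\le o(1)$. The functions $y$ are equi-Lipschitz, so

$$y=\bar ye_1+o(1),\qquad\eta=o(1),\qquad I=\bar c+o(1).$$

By (5), each best reply is within $o(1)$ of $u_ae_1$ or $u_be_1$ in $L_2$. By (7), its adjoint function is $o(1)$ or $-3e_1+o(1)$, respectively. Thus all best replies take values in $U_0$, and from now on we regard the control as a scalar.

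Let $u^\circ(t,p,x,\xi)$ minimize $H$ on the line containing $U_0$. By the implicit function theorem, $u^\circ=t-p-\xi_1+o_5(1)$. Along a best reply $u^\circ\le5+o(1)$, so $v=\max\{0,u^\circ\}$.

*Step 2. The Hamiltonian flow.* In Steps 2 and 3 we suppose that $y$ and $\eta$ are bounded in $W^{j,\infty}$, where $j\in\{2,3\}$. For $j=2$ this holds by Lemma 2. For $j=3$ it will be proved in Step 4.

Introduce an adjoint variable $\pi$ for the parameter $p$, and put

$$z=(p,x,\xi,\pi),\qquad F(t,z,u)=(0,H_\xi,-H_x,-H_p),\qquad E(t)=\int_0^t\eta_1 .$$

Let $F^0$ and $F^1$ be obtained from $F$ by setting $u=0$ and $u=u^\circ$. Let $F^0_*$ and $F^1_*$ be obtained from $(0,ue_1,-\eta_1(t)e_1,-u)$ by setting $u=0$ and $u=t-p-\xi_1$. Then

$$F^i(t,z)=F^i_*(t,z)+\rho^i(t,z,y(t),\eta(t)),\qquad\rho^i\to0\ \text{ in }C^5\text{ on compact sets}.\tag{17}$$

Let $\Phi^0(t,z)$ be the flow of $F^0$ from time $0$ to time $t$, and let $\Phi^1(t,z)$ be the flow of $F^1$ from time $t$ to time $3$. The corresponding flows of $F^i_*$ are affine in $z$. They satisfy

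$$\Phi^0_*(t,z)=(p,x,\xi-E(t)e_1,\pi),\qquad\partial_z\Phi^1_*(t,z)=A(t),$$

where $A(t)\,\delta z=\delta z-(3-t)(\delta p+\delta\xi_1)\,(0,e_1,0,-1)$. We claim that

$$\Psi^i:=\Phi^i-\Phi^i_*=o_{j+1}(1),\qquad\partial_z\Psi^i=o_{j+1}(1).\tag{18}$$

The derivatives of $\Psi^i$ in $z$ of orders $0,\dots,5$ tend to zero, by (17) and the variational equations. The other derivatives are obtained, by induction on the number of time derivatives, from

$$\partial_t\Psi^0=\rho^0(t,\Phi^0,y,\eta),\qquad\partial_t\Psi^1=-\partial_z\Psi^1\,F^1-A\rho^1 .$$

The derivatives required in (18) have total order at most five, and order at most $j+1$ in $t$. They therefore involve at most $j$ derivatives of $y$ and $\eta$. This proves the claim. In particular,

$$u^\circ(t,\Phi^0(t,z))=t+E(t)-p-\xi_1+o_{j+1}(1).\tag{19}$$

Consider the equation $\dot z=F(t,z,\max\{0,u^\circ\})$, and let $S(z)$ be the value at time $3$ of the solution starting from $z$. We use superscripts for the components of $S$. Along bounded solutions $\dot\xi=o(1)$, and hence $\frac d{dt}u^\circ=1+o(1)$.

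If initially $|\xi|\le\frac1{10}$, the solution switches exactly once, from $F^0$ to $F^1$. The switch occurs at the unique zero $\Theta(z)\in(0,3)$ of (19). By the implicit function theorem, $\Theta$ is bounded in $W^{j+1,\infty}$. Thus $S(z)=M(\Theta(z),z)$, where $M(t,z)=\Phi^1(t,\Phi^0(t,z))$.

The derivative $\partial_tM=\partial_z\Phi^1\,(F^0-F^1)$ vanishes at $t=\Theta(z)$, because $u^\circ=0$ there. Consequently

$$S'(z)=\partial_zM(\Theta(z),z)=A(\Theta(z))+o_{j+1}(1).\tag{20}$$

So $S$ is bounded in $W^{j+2,\infty}$, which is one derivative better than $\Theta$. Moreover, $S^\xi(z)=\xi+o_{j+2}(1)$.

If initially $|\xi+3e_1|\le\frac1{10}$, there is no switch, and $S=\Phi^1_*(0,\cdot)+o_5(1)$.

*Step 3. The two extremals and their costs.* The boundary conditions of a best reply are

$$S^\xi(z)=l_x(p,S^x(z)),\qquad z=(p,x_0(p),\xi,0).$$

For $|\xi|\le\frac1{10}$ we have $S^x_1<3$. In this region the reference terminal cost is $-c_a(p)$, so the equation reads $\xi=o_{j+2}(1)$, with a right-hand side depending on $(p,\xi)$. It has a unique solution $\xi_a(p)$ in this ball, and $\xi_a=o_{j+2}(1)$. In the second ball we have $S^x_1>6$, and in the same way there is a unique solution $\xi_b(p)=-3e_1+o_5(1)$.

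Let $v_a$ and $v_b$ be the corresponding controls. They converge uniformly to $u_a$ and $u_b$. By Step 1, every best reply is one of them. Hence $\mu_p$ has the form stated in the theorem, with a measurable $\lambda:P\to[0,1]$.

By (19), the junction time $\theta(p)$ of $v_a$ is bounded in $W^{j+1,\infty}$ and satisfies

$$\theta(p)+E(\theta(p))=p+o_{j+1}(1).\tag{21}$$

In particular, $\theta(p)=p+o_1(1)$.

Put $V_a(p)=I(p,v_a(\cdot,p))$, define $V_b$ likewise, and let $\Delta=V_a-V_b$. Then $\Delta=o(1)$. Along both extremals $H_u\,\partial_pv=0$ almost everywhere, since either $v=0$ or $H_u=0$. Differentiation of the cost and integration by parts with (7) therefore give

$$V_i'(p)=l_p+\xi_i(p)\,x_0'(p)+\int_0^3H_p\,dt=l_p(p,S^x)+\xi_i(p)\,x_0'(p)-S^\pi,\qquad i=a,b.\tag{22}$$

Recall that $x_0'=o_5(1)$. For the second extremal, (22) yields

$$V_b'=-c_b'(p)+\int_0^3\big(t-p+3+E(t)\big)\,dt+o_5(1)=o_5(1).$$

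For the first extremal, $l_p=-\frac12(3-p)^2+o_{j+2}(1)$, while (20) gives $\frac d{dp}S^\pi=3-\theta(p)+o_{j+1}(1)$. Hence $V_a''=\theta(p)-p+o_{j+1}(1)$. Together with (21), this shows that

$$\Delta''=-E\circ\theta+o_{j+1}(1).\tag{23}$$

*Step 4. The third derivatives of $y$ and $\eta$.* Here we use Steps 2 and 3 with $j=2$. Since $\eta=o(1)$ is bounded in $W^{2,\infty}$, interpolation gives $\dot\eta=o(1)$.

Along the first extremal, $(x,\xi)$ is of class $C^1$ in $t$. By (17), on each side of $\theta(p)$ it is bounded in $W^{3,\infty}$, and $\partial_t^3x=o(1)$. At $\theta(p)$, the derivative $\partial_t^2x$ jumps by $e_1+o(1)$. Along the second extremal the same estimates hold, without a jump.

Let $Y(t,p)$ be $C^1$ in $t$ and bounded in $W^{3,\infty}$, as a function of $t$, on each side of $\theta(p)$. If $\partial_t^2Y$ jumps by $\kappa(p)$ at $\theta(p)$, then, in the sense of distributions,

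$$\frac{d^3}{dt^3}\int_P\lambda Y\,dp=\int_P\lambda\,\partial_t^3Y\,dp+\Big(\frac{\lambda\kappa}{\theta'}\Big)(\theta^{-1}(t)).\tag{24}$$

Here $\partial_t^3Y$ is the piecewise derivative, and the last term is zero outside $\theta(P)$. That term is the density of the image of the measure $\lambda\kappa\,dp$ under $\theta$.

Apply (24) to $Y=g$ along the first extremal. The second extremal contributes only $o(1)$ to $y'''$. We obtain

$$y'''=(\lambda\circ\theta^{-1})\,e_1+o(1),$$

so $y$ is bounded in $W^{3,\infty}$.

Next, $w-(y-\bar ye_1)$ is a function of $(t,p,x,\xi,y)$ that tends to zero in $C^5$. Along the extremals, its piecewise third derivative and the jump of its second derivative are therefore $o(1)$. From (8), (24) and $\bar y'''=\bar\lambda$ we get

$$\eta'''=(\lambda\circ\theta^{-1}-\bar\lambda)\,e_1+o(1).\tag{25}$$

Thus $\eta$ is bounded in $W^{3,\infty}$ as well, and by interpolation $\eta=o_2(1)$.

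*Step 5. The tie.* We may now use (23) with $j=3$ and differentiate it four times. The chain rule holds almost everywhere because $\theta$ is bi-Lipschitz. The terms containing $\eta$, $\dot\eta$ or $\ddot\eta$ tend to zero, since $\theta$ is bounded in $W^{4,\infty}$. By (25),

$$\Delta^{(6)}(p)=-\eta_1'''(\theta(p))\,\theta'(p)^4+o(1)=\bar\lambda(p)-\lambda(p)+o(1).\tag{26}$$

Since $\mu$ is an equilibrium, $\lambda=1$ almost everywhere on $\{\Delta<0\}$, and $\lambda=0$ almost everywhere on $\{\Delta>0\}$. On $[\frac54,\frac74]$ we have $\bar\lambda=\frac12$. For large indices, (26) thus gives $|\Delta^{(6)}|\le1$ and $\Delta\Delta^{(6)}\ge\frac14|\Delta|$ on this interval.

By Lemma 3, $\Delta=0$ on $[\frac{11}8,\frac{13}8]$. Then (26) gives $\lambda=\frac12+o(1)$ there, which proves the first assertion of the theorem.

By Proposition 1, an optimal control would be a pure optimal relaxed control, so none exists for data in $\mathcal O$. Finally, the reference data belong to $\mathcal D^\infty$, so $\mathcal O\cap\mathcal D^k$ has nonempty interior in $\mathcal D^k$ for all $k\ge6$. Q.E.D.

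## 6 Discretization and some extensions

Consider the scheme of [11]. It uses Euler's method with step $h$ for (1), and the rectangle rule with steps $h$ and $\tau$ for (2) and (3). We identify a discrete control with its piecewise constant extension to $D$. Let $u^{h\tau}$ be any global minimizer of the discrete problem.

**Corollary 1** *Let $h,\tau\to0$, with no restriction on their ratio.*

*(i) For generic data in $\mathcal D^k$, $2\le k\le5$, the controls $u^{h\tau}$ converge in $L_2(D)$ to the unique optimal control.*

*(ii) For all data in $\mathcal O$, no subsequence of $u^{h\tau}$ converges in measure.*

**Proof.** By Gronwall's inequality, the discrete cost of a piecewise constant control differs from its cost $J$ by at most $C(h+\tau)$. The cell averages of any control are admissible and converge to it in $L_2(D)$, and $J$ is continuous in this norm. Hence $u^{h\tau}$ is a minimizing sequence, and (i) follows from Theorem 2. A limit in measure would be an optimal control, so (ii) follows from Theorem 3. Q.E.D.

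In particular, for data in $\mathcal O$ the hypothesis of [11, Theorem 1(ii)] cannot hold with a fixed reference solution along a sequence of discrete global minimizers with $h,\tau\to0$. It would imply their uniform convergence.

The proof of Theorem 1 uses Lemma 2 only through (12). If (12) holds with an exponent $\sigma$ in place of $5/2$, for spaces of dimension at most $CK$, then $N^6$ in (16) becomes $N^{2\sigma+1}$. The theorem then holds for $4<s<2\sigma+1$. The same proof thus gives three extensions.

*Inactive constraints.* Let $k\ge2$ be finite. Consider an open subset of $\mathcal D^k$ on which all optimal relaxed controls are concentrated on best replies that stay in the relative interior of $U$. For $C^\infty$ data, these satisfy $v=\Gamma_U(t,p,x,\xi)$ with a smooth $\Gamma_U$. The first paragraph of the proof of Lemma 2 can then be repeated indefinitely, and the perturbation $\varphi$ enters only through the bound on $\xi(T)$. Piecewise polynomials of high degree give an arbitrarily large $\sigma$. Well-posedness is therefore generic in such an open set, for every finite $k$. In this sense the threshold is due to the control constraints.

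*General convex constraints.* If $U$ is only convex and compact, Section 3 is unchanged, and the first paragraph of the proof of Lemma 2 still bounds $Z$ in $W^{2,\infty}$. So $\sigma=2$ is admissible, and well-posedness is generic for $k=2,3,4$.

*Several traits.* Let $U$ be a polytope and let $P$ be a cube in $\mathbf R^d$. Use $N$ congruent dyadic cubes in (13), with amplitudes $\varepsilon N^{-s/d}$. The probability of (16) is then at most $CN^{s/d-6}$. Well-posedness is therefore generic for $2\le k<6d$.

## 7 Final discussions

In the example of Section 2, choosing the fraction $\lambda$ amounts to minimizing $\|y-\bar y\|^2$ subject to $(y-\bar y)'''=\lambda-\bar\lambda$ and $0\le\lambda\le1$. Where $\bar\lambda=\frac12$, this is Fuller's problem of order three (see [13]), with the trait in the role of time. The interval on which the agents split is its singular arc. Thus a problem that is strongly convex in the control of every agent can contain a singular problem for the population, and Theorem 3 shows that this situation is stable. The junctions responsible for it are the same ones that, as observed in [11], limit the accuracy of higher order schemes.

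Several questions remain open. Theorem 2 gives convergence but no rate. We have not determined the threshold for the wider class in [11], where $y$ may depend on $p$, $g$ may depend on $u$, and $y$ and $u$ may occur in the same term. For $d\ge2$ traits, we do not know whether any finite threshold exists. A persistent tie would then require finitely many functions of time to offset an arbitrary small smooth function of several variables.
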